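# Convergence in the Mean of the Costates of Smoothed Semilinear Elliptic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semilinear elliptic variational inequality with a maximal monotone graph $\beta$ in $\mathbb R\times\mathbb R$. Bonnans and Tiba showed that an $\varepsilon$-uniform smoothing of $\beta$ moves the state by at most $\varepsilon$. We prove a counterpart for the costate, although nothing is assumed about the derivative of the smoothed graph. The data are bounded and have equicontinuous derivatives with respect to the state, and the graphs are subject only to a bound at the origin. Under a load $c+\tau x_1$, the smoothed costates converge in the mean with respect to $(c,\tau)$, uniformly in the graph, the smoothing and the control. The limit is the costate given by the derivative of the original solution map, which we compute for almost every $(c,\tau)$. Pontryagin's principle for the averaged cost follows, with an explicit costate. Examples show that constant loads do not suffice and that pointwise convergence can fail at every load of a rectangle.

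## 1. Introduction

This paper is concerned with the costates obtained by smoothing in the control of the system
$$Ay+\varphi(x,y,u)+\beta(y)\ni f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,$$
where $A$ is elliptic and $\beta$ is a maximal monotone graph. Bonnans and Tiba [7] call a maximal monotone graph $\beta_\varepsilon$ an *$\varepsilon$-uniform approximation* of $\beta$ if $\operatorname{dom}\beta_\varepsilon\supset\operatorname{dom}\beta$ and
$$\beta(t-\varepsilon)\le\beta_\varepsilon(t)\le\beta(t+\varepsilon),\qquad t\in\mathbb R,\tag{1.1}$$
the graphs being extended by $\pm\infty$. They prove that the two states then differ by at most $\varepsilon$, whatever the graph and the control. For the costates they extract weak limit points, and for general $\beta$ the limiting adjoint equation contains an unidentified distribution.

We ask whether their uniform estimate has an analogue for the costates. This looks unlikely, because (1.1) gives no pointwise control of $\beta_\varepsilon'$. For instance, $\beta_\varepsilon(t)=t+\varepsilon\sin(t/\varepsilon)$ approximates the identity, yet for the scalar equation $y+\beta_\varepsilon(y)=c$ the derivative $dy/dc$ does not converge in measure.

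Earlier work identifies the limits for particular graphs. Barbu [4] treats locally Lipschitz graphs and the obstacle problem; see also Bonnans and Casas [6]. For the obstacle problem, Mignot [15] found the directional derivative of the solution map, and Rauls and Wachsmuth [17] described its generalized derivatives. The result closest to our question is that of Alphonse and Wachsmuth [3]: for a class of convex penalizations of the obstacle problem, the derivatives converge along subsequences to such generalized derivatives. Derivatives are also known for $\beta(t)=t^+$ [10], for $\beta(t)=\operatorname{sgn}(t)|t|^\alpha$ [9], and for graphs of sign type under structural hypotheses on the state [11]. The weighted space of [9] and the surface integral of [11] are the models for our formula. For a general graph, the extension of Rademacher's theorem in [15] provides points of differentiability, but neither the derivative nor its stability.

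We obtain two results, for all graphs such that $\beta(0)$ meets a fixed bounded interval. They may have dense jumps, a Cantor part or a bounded domain, and no convexity is assumed. The load is $f=c+\tau x_1$.

First, for almost every $(c,\tau)$ the derivative of the solution map is the solution operator of an explicit linear problem (Theorem 5.1). Second, as an integrable function of $(c,\tau)$, this derivative depends uniformly continuously on the graph, for mere graph convergence (Theorem 5.2). Consequently, for each rectangle $Q$, the smoothed and exact costates satisfy
$$\int_Q\|p^\varepsilon-p\|_{L^2(\Omega)}\,dc\,d\tau\le\omega_1(\varepsilon),\qquad\omega_1(0+)=0,$$
with $\omega_1$ independent of $\beta$, $\beta_\varepsilon$ and $u$.

The difficulty lies on the set $\{\nabla y=0\}$, where the linearized equation may carry a singular measure. The state is in general too rough for Sard's theorem. We prove a substitute (Theorem 4.1), similar in form to the weak Sard property of [2], by applying Harnack's inequality to the ordered family of states obtained by varying $c$. The idea of exploiting such a family comes from the work of Monneau [16] and of Figalli, Ros-Oton and Serra [13] on generic regularity of free boundaries.

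Our hypotheses on the data are stronger than those of [7]: we need bounds in $L^\infty$ and equicontinuous derivatives. The modulus $\omega_1$ comes from compactness and is not explicit. The exceptional loads depend on the control, so our Pontryagin principle concerns a cost averaged over the load, and not a single prescribed load.

Section 2 gives the hypotheses and the linear problem. Section 3 bounds all limits of linearized states from above. Section 4 treats the critical set. Section 5 contains the main theorems, their application to control, and two examples. Standard facts on the state equation are proved in the Appendix.

## 2. Setting the Problem

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded open set with Lipschitz boundary. Let $Ay=-\sum\partial_i(a_{ij}\partial_jy)$ be uniformly elliptic with $a_{ij}\in C^1(\bar\Omega)$, and let $a(y,v)=\sum\int a_{ij}\partial_jy\,\partial_iv\,dx$. Symmetry is not required. We fix $M>0$, a modulus of continuity $m$ and a compact rectangle $Q=[c_1,c_2]\times[\tau_1,\tau_2]$. For $\lambda=(c,\tau)\in\mathbb R^2$ we put
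$$\ell_\lambda(x)=c+\tau x_1 .$$

Until Section 5.2 the control is absorbed in the semilinear term. Let $\mathcal D$ be the set of pairs $D=(\beta,\phi)$ with the following properties. The graph $\beta$ is maximal monotone and
$$\beta(0)\cap[-M,M]\ne\emptyset.\tag{2.1}$$
The function $\phi:\Omega\times\mathbb R\to\mathbb R$ is Borel, is $C^1$ in its second variable with derivative $\phi'$, and satisfies
$$|\phi(x,0)|\le M,\qquad0\le\phi'(x,t)\le M,\qquad|\phi'(x,t)-\phi'(x,s)|\le m(|t-s|).\tag{2.2}$$
Identifying functions that agree for a.e. $x$, we give $\mathcal D$ the metric
$$d(D_1,D_2)=\sup_{t\in\mathbb R}\frac{|(I+\beta_1)^{-1}t-(I+\beta_2)^{-1}t|+\|\phi_1(\cdot,t)-\phi_2(\cdot,t)\|_{H^{-1}}}{1+t^2}.$$
It describes graph convergence of $\beta$ and weak convergence of $\phi$. The state equation is
$$Ay+\phi(\cdot,y)+\xi=f,\qquad\xi\in\beta(y)\ \text{a.e.},\qquad y\in H^1_0(\Omega).\tag{2.3}$$

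**Lemma 2.1.**

(i) *The space $\mathcal D$ is compact. If $D_k\to D$, and $v_k\to v$ in $L^2$ with $v_k$ bounded in $L^\infty$, then $\phi_k(\cdot,v_k)\to\phi(\cdot,v)$ and $\phi_k'(\cdot,v_k)\to\phi'(\cdot,v)$ weakly star in $L^\infty$.*

(ii) *For $f\in L^\infty(\Omega)$, (2.3) has a unique solution $y=S_D(f)$. It belongs to $W^{2,q}_{\rm loc}$ for all $q<\infty$, and $\|y\|_\infty+\|\xi\|_\infty\le C(1+\|f\|_\infty)$. Both $y$ and $\xi$ are nondecreasing in $f$. The map $S_D$ is Lipschitz from the $H^{-1}$ norm to the $H^1_0$ norm. The constants do not depend on $D$.*

(iii) *If $D_k\to D$ and $f_k\to f$ in $L^\infty$, then $y_k\to y$ in $H^1_0$ and in $C^1_{\rm loc}$, and $\xi_k\to\xi$ weakly star in $L^\infty$.*

The proof is in the Appendix.

We write $\langle F\rangle_{x,r}$ for the mean of $F$ over $B_r(x)$. We call $x$ a Lebesgue point of $F$, with value $l$, if $\langle|F-l|\rangle_{x,r}\to0$ as $r\to0$. "Quasi-everywhere" (q.e.) refers to the $H^1$ capacity. A function in $H^1_0$ has Lebesgue points q.e., and we always use the corresponding representative. Sets of zero capacity are negligible for $\mathcal H^{n-1}$ and for nonnegative measures in $H^{-1}$, and such measures act on $H^1_0$ by integration (see [1]).

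We now define the linear problem attached to a solution $(y,\xi)$ of (2.3). Put
$$Z=\{x\in\Omega:\nabla y(x)=0\},$$
$$\Sigma=\Big\{x\in Z:\ \sup_{B_r(x)}|\nabla y|=O(r)\text{ as }r\to0,\ \text{and }x\text{ is not a Lebesgue point of }\xi\Big\}.$$
On $\Omega\setminus Z$ the map $y$ is open, so it takes its values in the interior of $\operatorname{dom}\beta$. With $d\beta$ the Stieltjes measure on that interior, let
$$\mu(E)=\int\!\!\int_{(E\setminus Z)\cap\{y=t\}}\frac{d\mathcal H^{n-1}}{|\nabla y|}\,d\beta(t).\tag{2.4}$$
By the implicit function theorem, $\mu$ is a Radon measure on $\Omega\setminus Z$. It vanishes on sets of zero capacity. Locally in $\Omega\setminus Z$ we have $\xi=\text{const}+\int1_{\{y>t\}}\,d\beta(t)$ a.e., with $t$ ranging over a compact interval. Hence, in the sense of distributions,
$$\nabla\xi=(\nabla y)\,\mu\quad\text{in }\Omega\setminus Z.\tag{2.5}$$
Define
$$V=\{v\in H^1_0(\Omega)\cap L^2(\mu):\ v=0\text{ a.e. on }Z,\ v=0\text{ q.e. on }\Sigma\},$$
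$$\mathcal E(z,v)=a(z,v)+\int_\Omega\phi'(\cdot,y)zv\,dx+\int zv\,d\mu .$$
With the norm of $H^1_0\cap L^2(\mu)$, $V$ is a Hilbert space, and it is stable under $v\mapsto v^+$. By the Lax–Milgram theorem, for $h\in H^{-1}$ there is a unique $Rh\in V$ such that
$$\mathcal E(Rh,v)=\langle h,v\rangle\qquad\forall v\in V.\tag{2.6}$$
The norm of $R:H^{-1}\to H^1_0$ is bounded in terms of $A$ and $\Omega$. When $f=\ell_\lambda$ we write $y_\lambda,\xi_\lambda,Z_\lambda,\Sigma_\lambda$ and $R_{D,\lambda}$.

## 3. The Linearized Equation

### 3.1. Responses

If $\beta$ is smooth, the linearized equation contains the term $\rho=\beta'(y)z$, and $\rho\nabla y=z\nabla\xi$. This identity can be written so that it survives passage to the limit.

Let $0\le h\in L^\infty(\Omega)$. We call $z\in H^1_0(\Omega)$ a *response to $h$ at $(D,f)$* if $z\ge0$, the distribution
$$\rho:=h-Az-\phi'(\cdot,y)z$$
is a nonnegative measure, and
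$$\nabla(z\xi)=\xi\nabla z+(\nabla y)\,\rho\quad\text{in the sense of distributions.}\tag{3.1}$$
The two sign conditions alone imply
$$0\le z\le A^{-1}h,\qquad a(z,z)+\int z\,d\rho\le\int hz\,dx.\tag{3.2}$$

**Lemma 3.1.** *Let $D_k\to D$ and $f_k\to f$ in $L^\infty$. Suppose that either*

(a) *each $z_k$ is a response to $h$ at $(D_k,f_k)$, or*

(b) *$z_k=[S_{D_k}(f_k+t_kh)-S_{D_k}(f_k)]/t_k$ with $t_k\searrow0$.*

*Then $(z_k)$ is relatively compact in $L^2$, and its limit points are responses to $h$ at $(D,f)$.*

*Proof.* Let $(y_k,\xi_k)$ be the solution for $(D_k,f_k)$. We first show that in both cases
$$Az_k+b_kz_k+\rho_k=h,\qquad\nabla(z_k\xi_k)=\xi_k\nabla z_k+(\nabla\tilde y_k)\rho_k-\nabla e_k,\tag{3.3}$$
where $z_k,b_k,\rho_k\ge0$, $b_k\to\phi'(\cdot,y)$ weakly star, $\tilde y_k\to y$ in $C^1_{\rm loc}$, and $e_k\to0$ in $L^1$. In case (a) this follows from Lemma 2.1, with $\tilde y_k=y_k$ and $e_k=0$.

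In case (b), let $(\tilde y_k,\tilde\xi_k)$ be the solution for $f_k+t_kh$. Write $\beta_k=\partial j_k$ with $j_k$ convex, and put
$$\rho_k=\frac{\tilde\xi_k-\xi_k}{t_k},\qquad b_k=\int_0^1\phi_k'(\cdot,y_k+\theta t_kz_k)\,d\theta,\qquad e_k=\frac{j_k(\tilde y_k)-j_k(y_k)}{t_k}-\xi_kz_k .$$
The first equation of (3.3), the signs, and the convergence of $b_k$ and $\tilde y_k$ follow from Lemma 2.1. In particular (3.2) holds for $z_k,\rho_k$.

As $\xi_k$ and $\tilde\xi_k$ are bounded, $j_k$ is Lipschitz on an interval containing the values of both states. It is differentiable outside a countable set, and the gradient of a state vanishes a.e. on each of its level sets. Thus $\nabla j_k(y_k)=\xi_k\nabla y_k$, and likewise for $\tilde y_k$. This gives the second equation of (3.3). By convexity $0\le e_k\le t_k\rho_kz_k$, so (3.2) gives $\|e_k\|_{L^1}=O(t_k)$.

By (3.2), $z_k$ is bounded in $H^1_0\cap L^\infty$. Take a subsequence converging to $z$ in $L^2$ and weakly in $H^1_0$. Then $\rho_k\to\rho=h-Az-\phi'(\cdot,y)z$ weakly in $H^{-1}$. Since $\rho_k\ge0$, the convergence also holds against continuous functions with compact support.

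We use the theorem of Boccardo and Murat [5]: if $z_k\to z$ weakly in $H^1$ and $Az_k$ is locally bounded in the space of measures, then $\nabla z_k\to\nabla z$ in $L^q$ for $q<2$. Each product in (3.3) is therefore the product of a strongly and a weakly convergent factor, and we obtain (3.1). □

**Lemma 3.2.** *Every response $z$ has the following properties.*

(i) *$\rho=z\mu$ on $\Omega\setminus Z$, and $z\in L^2(\mu)$.*

(ii) *$z=0$ q.e. on $\Sigma$.*

(iii) *$\xi$ has approximate gradient zero a.e. on $Z\cap\{z>0\}$.*

*Proof.* (i) The mollifications of $z$ converge boundedly q.e., hence $\mu$-a.e. So (2.5) gives $\nabla(z\xi)=\xi\nabla z+z(\nabla y)\mu$ in $\Omega\setminus Z$. Comparing with (3.1) yields $\rho=z\mu$ there. Then $\int z^2d\mu\le\int z\,d\rho<\infty$.

(ii) Put $\alpha(r)=r^{1-n}\int_{B_r(x)}|\nabla z|$, with $z$ extended by zero. For q.e. $x$,
$$\sum_{i\ge0}\alpha(2^{-i})<\infty.\tag{3.4}$$
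Indeed, $\alpha(r)\le Cr^{1/2}$ if $n=1$. If $n\ge2$, the sum is at most $C\int|x'-x|^{1-n}|\nabla z(x')|\,dx'$, and this potential of an $L^2$ function with bounded support is finite q.e. [1, Section 2.3].

Let $x\in\Sigma$ be a Lebesgue point of $z$ satisfying (3.4). Testing the definition of $\rho$ with a cutoff function gives $\rho(B_r(x))\le C(r^n+r^{n-2}\alpha(2r))$. Since $|\nabla y|\le Cr$ on $B_r(x)$, (3.1) and Poincaré's inequality in $BV$ give
$$\big\langle|z\xi-\langle z\xi\rangle_{x,r}|\big\rangle_{x,r}\le Cr^{1-n}|\nabla(z\xi)|(B_r(x))\le C(\alpha(2r)+r^2).$$
The right-hand side is summable over small dyadic $r$, so $x$ is a Lebesgue point of $z\xi$. If $z(x)\neq0$, then $x$ is a Lebesgue point of the bounded function $\xi$, contrary to $x\in\Sigma$.

(iii) A $BV_{\rm loc}$ function is approximately differentiable a.e., and its approximate gradient is the density of the absolutely continuous part of its derivative [12, Section 6.1]. By (3.1), the approximate gradient of $z\xi$ is $\xi\nabla z$ a.e. on $Z$. Apply the quotient rule to $(z\xi)/z$. □

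### 3.2. An Upper Bound

The parameter $\tau$ is needed only for the next result.

**Proposition 3.1.** *Let $D\in\mathcal D$. There is a null set of parameters $\lambda$ outside which every response $z$ to any $h\ge0$ at $(D,\ell_\lambda)$ belongs to $V$ and satisfies*
$$\mathcal E(z,v)=\int_\Omega hv\,dx-\int_{Z_\lambda}v\,d\rho\qquad\forall v\in V,\tag{3.5}$$
*and $z\le R_{D,\lambda}h$.*

*Proof.* Let $\mathcal N$ be the set of $(x,\lambda)$ such that, with $t=y_\lambda(x)$,
$$\ell_\lambda(x)\in\phi(x,t)+\beta(t),\qquad\phi(\cdot,t)\text{ has approximate gradient }(\tau,0,\dots,0)\text{ at }x.$$
The second condition means that the mean over $x'\in B_r(x)$ of
$$\min\{1,\ |\phi(x',t)-\phi(x,t)-\tau(x_1'-x_1)|/r\}$$
tends to zero as $r\to0$. Since $(x,\lambda)\mapsto y_\lambda(x)$ is continuous, $\mathcal N$ is a Borel set.

Fix $x$ and use the coordinates $(\sigma,\tau)$ in the $\lambda$ plane, where $\sigma=\ell_\lambda(x)$. For all but countably many $\sigma$, the monotone inclusion $\sigma\in\phi(x,t)+\beta(t)$ has at most one solution $t$. This $t$ allows at most one $\tau$. So the section of $\mathcal N$ at $x$ is null. By Fubini's theorem, the section $\mathcal N_\lambda\subset\Omega$ is null for a.e. $\lambda$. Fix such a $\lambda$.

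Let $z$ be a response and $F=Z_\lambda\cap\{z>0\}$. We have $Ay_\lambda=0$ a.e. on $Z_\lambda$, so $\xi_\lambda=\ell_\lambda-\phi(\cdot,y_\lambda)$ a.e. on $F$. For $x\in F$ we also have
$$\phi(x',y_\lambda(x'))-\phi(x',y_\lambda(x))=o(|x'-x|).$$
By Lemma 3.2(iii), almost every density point of $F$ therefore lies in $\mathcal N_\lambda$. Thus $|F|=0$, and Lemma 3.2(i),(ii) gives $z\in V$ and (3.5).

Finally take $v=(z-R_{D,\lambda}h)^+\in V$. By (2.6) and (3.5), $\mathcal E(v,v)=\mathcal E(z-R_{D,\lambda}h,v)\le0$. Hence $v=0$. □

## 4. Study of the Critical Set

We now show that, for a.e. $\lambda$, the last term of (3.5) vanishes when $z=\partial_cy_\lambda$.

### 4.1. Ordered Families of Functions

In this subsection balls are centered at a point $x_0\in\Omega$, and $\|F\|_r=\langle|F|^{2n}\rangle_{x_0,r}^{1/(2n)}$. The interior $W^{2,2n}$ estimate [14, Theorem 9.11] and Morrey's embedding give, for small $r$,
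$$\sup_{B_{3r/4}}|\nabla v|+r^{1/2}[\nabla v]_{C^{0,1/2}(B_{3r/4})}\le C\Big(r^{-1}\sup_{B_r}|v|+r\|Av\|_r\Big).\tag{4.1}$$
If $v\ge0$ in $B_r$, Harnack's inequality [14, Theorems 8.17, 8.18] reads $\sup_{B_{r/2}}v\le C(\inf_{B_{r/2}}v+r^2\|Av\|_r)$. Together with (4.1) it gives
$$|\nabla v(x)|\le C_0\big(r^{-1}v(x)+r\|Av\|_r\big),\qquad x\in B_{r/4}.\tag{4.2}$$

**Lemma 4.1.** *Let $E\subset\Omega$ be measurable, let $x_0\in E$ be a density point of $E$, and let $t,\kappa\in\mathbb R$ and $0\le\eta<\infty$. Let $(v_x)_{x\in E}$ be a family in $W^{2,2n}_{\rm loc}(\Omega)$, totally ordered for the pointwise order, such that*
$$v_x(x)=t,\qquad\nabla v_x(x)=0,\qquad\limsup_{r\to0}\sup_{x\in E\cap B_r}\|Av_x-\kappa\|_r\le\eta .$$
*Then, with $C$ depending only on $n$ and $A$,*
$$\limsup_{r\to0}\ r^{-1}\sup_{B_r}|\nabla v_{x_0}|\le C\eta,\qquad|\kappa|\le C\eta .$$

*Proof.* Put $v=v_{x_0}$, $\gamma(r)=\sup_{B_r}|\nabla v|$ and $N=\max(4,8C_0)$. For $x\in E\cap B_r$, the function $v_x-v$ has constant sign. At $x$, its gradient is $-\nabla v(x)$ and its absolute value is $|t-v(x)|\le r\gamma(r)$. Applying (4.2) in $B_{Nr}$, we get
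$$\sup_{E\cap B_r}|\nabla v|\le\tfrac18\gamma(r)+(2C_0N\eta+o(1))\,r.$$
Since $x_0$ is a density point, each point of $B_{r/2}$ is within distance $o(r)$ of $E$, uniformly. So (4.1), applied to $v-t$, gives
$$\gamma(r/2)\le\sup_{E\cap B_r}|\nabla v|+o(1)(\gamma(r)+r).$$
For small $r$, the quotient $\theta(r)=\gamma(r)/r$ therefore satisfies
$$\theta(r/2)\le\tfrac12\theta(r)+4C_0N\eta+o(1).$$
Iterating from an interval $[r_0/2,r_0]$, on which $\theta$ is bounded, we obtain $\limsup_{r\to0}\theta(r)\le8C_0N\eta$.

Now take $0\le\zeta_r\in C_c^\infty(B_r)$ with integral one, $\zeta_r\le Cr^{-n}$ and $|\nabla\zeta_r|\le Cr^{-n-1}$. Then
$$|\kappa|\le C\|Av-\kappa\|_r+|a(v,\zeta_r)|\le C\|Av-\kappa\|_r+C\theta(r),$$
and we let $r\to0$. □

### 4.2. The Multiplier on the Critical Set

Fix $D\in\mathcal D$. The map $\lambda\mapsto y_\lambda$ is Lipschitz with values in the Hilbert space $H^1_0$. So $w_\lambda=\partial_cy_\lambda$ exists for every $\tau$ and a.e. $c$. By Lemma 3.1(b) it is a response to $h=1$. Its measure is $\rho_\lambda=\partial_c\xi_\lambda$, the derivative being taken in $H^{-1}$.

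**Theorem 4.1.** *For a.e. $\lambda$, the restriction of $\rho_\lambda$ to $Z_\lambda\setminus\Sigma_\lambda$ is at most Lebesgue measure.*

*Proof.* The gradient $\nabla y_\lambda(x)$ is continuous in $(x,\lambda)$. The map $\lambda\mapsto\xi_\lambda$ is continuous in $L^1$: this follows from its weak continuity and its monotonicity with respect to the load, since $\ell_{\lambda'}$ lies between $\ell_\lambda\pm C|\lambda'-\lambda|$. Hence $\{(x,\lambda):x\in Z_\lambda\setminus\Sigma_\lambda\}$ is a Borel set. Since $\rho_\lambda$ depends measurably on $\lambda$, the set of $\lambda$ for which the assertion holds is measurable. We may therefore fix $\tau$, and we write $c$ in place of $\lambda$.

*Step 1: the value of $\xi$ as a variable.* After discarding a null set of points $x$, we may assume that $\xi_c(x)$ is nondecreasing in $c\in\mathbb Q$ and belongs to $\beta(y_c(x))$ for $c\in\mathbb Q$. Put
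$$\Xi(x,c)=\inf\{\xi_{c'}(x):c'>c,\ c'\in\mathbb Q\},\qquad T_s(x)=\inf\{c:\Xi(x,c)\ge s\}\in[-\infty,\infty].$$
These functions are jointly Borel, and $\Xi(x,\cdot)$ is nondecreasing and right continuous. By continuity of $c\mapsto\xi_c$,
$$\Xi(\cdot,c-)=\Xi(\cdot,c)=\xi_c\ \text{ a.e., for each }c.\tag{4.3}$$
As the graph $\beta$ is closed, $\beta(y_c(x))$ contains the interval $[\Xi(x,c-),\Xi(x,c)]$. Thus
$$s\in\beta(y_{T_s(x)}(x))\quad\text{whenever }T_s(x)\text{ is finite}.\tag{4.4}$$
For Borel $\Phi\ge0$, with the convention $\Phi(x,\pm\infty)=0$, we have
$$\int_{\mathbb R}\int_\Omega\Phi(x,c)\,d\rho_c(x)\,dc=\int_\Omega\int_{\mathbb R}\Phi(x,T_s(x))\,ds\,dx.\tag{4.5}$$
Indeed, for $\Phi=\zeta(x)1_{(c',c'']}(c)$ with $\zeta\in C_c^\infty(\Omega)$, both sides equal $\int\zeta(\xi_{c''}-\xi_{c'})\,dx$.

In Steps 2–4 we fix a level $s$ such that $\beta^{-1}(s)$ has at most one point $t$. This excludes only countably many $s$. We also fix an integer $N$ and put
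$$T=T_s,\qquad v_x=y_{T(x)},$$
$$E=\{x:|T(x)|\le N,\ x\in Z_{T(x)}\},\qquad E'=\{x\in E:x\notin\Sigma_{T(x)}\}.$$
The family $(v_x)_{x\in E}$ is totally ordered, $\nabla v_x(x)=0$, and $v_x(x)=t$ by (4.4).

*Step 2: almost every $x\in E'$ is a Lebesgue point of $\xi_{T(x)}$.* Apply Lemma 4.1 with $\kappa=0$ and $\eta=\sup_{|c|\le N}\|Ay_c\|_\infty$. It gives $\sup_{B_r(x)}|\nabla v_x|=O(r)$ for a.e. $x\in E$. The claim follows from the definition of $\Sigma$.

*Step 3: the Lebesgue value is $s$ for a.e. $x\in E'$.* Let $F\subset E'$ be the set where it exceeds $s$. For $x\in F$, the set $\{\xi_{T(x)}>s\}$ has density one at $x$. By (4.3), so does $\{x':T(x')<T(x)\}$. By the density theorem and dominated convergence,
$$|B_r|^{-1}\big|\{(x,x')\in F\times F:\ |x-x'|<r,\ T(x')<T(x)\}\big|\longrightarrow|F|.$$
Exchanging $x$ and $x'$ shows that the left-hand side is at most $|F|/2$. Hence $|F|=0$. The set where the value is less than $s$ is treated in the same way, using $\{x':T(x')>T(x)\}$.

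*Step 4: for a.e. $x\in E'$,*
$$T_s(x)+\tau x_1=s+\phi\big(x,y_{T_s(x)}(x)\big).\tag{4.6}$$
By the theorems of Egorov and Lusin, $E'$ is covered, up to a null set, by countably many measurable subsets $E''$ on which $T$ is continuous and $\langle|\xi_{T(x)}-s|\rangle_{x,r}\to0$ uniformly. Let $x_0\in E''$ be a density point of $E''$ and a Lebesgue point of $\phi(\cdot,t)$ with value $\phi(x_0,t)$. Put
$$\kappa=T(x_0)+\tau(x_0)_1-\phi(x_0,t)-s.$$
For $x\in E''\cap B_r(x_0)$ we have $B_r(x_0)\subset B_{2r}(x)$ and $v_x=t+O(r)$ on $B_r(x_0)$. Moreover,
$$Av_x(x')=T(x)+\tau x_1'-\phi(x',v_x(x'))-\xi_{T(x)}(x').$$
Hence $\langle|Av_x-\kappa|\rangle_{x_0,r}\to0$ uniformly in such $x$. The functions $Av_x$ are uniformly bounded, so the same holds for $\|Av_x-\kappa\|_r$. Lemma 4.1, applied on $E''$ with $\eta=0$, gives $\kappa=0$. This is (4.6).

*Step 5: conclusion.* Let $N\to\infty$ and use Fubini's theorem. For a.e. $x$, (4.6) holds for a.e. $s$ such that $T_s(x)$ is finite and $x\in Z_{T_s(x)}\setminus\Sigma_{T_s(x)}$.

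The last term of (4.6) is nondecreasing in $s$. Any two levels $s<s'$ satisfying (4.6) therefore obey $T_{s'}(x)-T_s(x)\ge s'-s$. So the image under $s\mapsto T_s(x)$ of Lebesgue measure on these levels is at most Lebesgue measure. By (4.5),
$$\int_{\mathbb R}\int_{Z_c\setminus\Sigma_c}\Phi\,d\rho_c\,dc\le\int_{\mathbb R}\int_\Omega\Phi\,dx\,dc$$
for every Borel $\Phi\ge0$. To conclude, take $\Phi=\zeta(x)\psi(c)$, with $\psi\ge0$ arbitrary and $\zeta$ in a countable dense family of nonnegative test functions. □

## 5. Returning to the Smoothed Problem

### 5.1. The Derivative and Its Stability

**Theorem 5.1.** *Let $D\in\mathcal D$. For a.e. $\lambda\in\mathbb R^2$ the following holds for all $h\in L^\infty(\Omega)$:*
$$\lim_{t\to0}\frac{S_D(\ell_\lambda+th)-S_D(\ell_\lambda)}t=R_{D,\lambda}h\quad\text{in }L^2(\Omega).$$

*Proof.* Take $\lambda$ as in Proposition 3.1 and Theorem 4.1, and drop the subscripts. A function $v\in V$ vanishes $\rho$-a.e. on $\Sigma$, since it vanishes q.e. there. By Theorem 4.1 it also vanishes $\rho$-a.e. on $Z\setminus\Sigma$. So (3.5) gives $w=R1$.

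By homogeneity it suffices to consider $|h|\le1$ and $t\searrow0$. Put
$$z_t=\frac{S(\ell+th)-S(\ell-t)}t,\qquad z_t'=\frac{S(\ell+t)-S(\ell+th)}t .$$
By Lemma 3.1(b) and Proposition 3.1, each limit point $(z,z')$ satisfies $z\le R(1+h)$ and $z'\le R(1-h)$. But $z+z'=2w=2R1$, so both inequalities are equalities. Hence $z_t\to R(1+h)$. Subtracting $[S(\ell)-S(\ell-t)]/t$, which tends to $R1$, gives the result. □

In particular $\lambda\mapsto R_{D,\lambda}h$ is measurable.

**Theorem 5.2.** *There is a nondecreasing function $\omega$ with $\omega(0+)=0$, depending only on $\Omega,A,M,m,Q$, such that for all $D_1,D_2\in\mathcal D$*
$$\int_Q\|R_{D_1,\lambda}-R_{D_2,\lambda}\|_{\mathcal L(L^2(\Omega))}\,d\lambda\le\omega\big(d(D_1,D_2)\big).$$

*Proof.* Since $\mathcal D$ is compact, continuity implies uniform continuity. So let $D_k\to D$, and write $R_k=R_{D_k,\lambda}$ and $R=R_{D,\lambda}$. It suffices to show that $\int_Q\|R_k-R\|\,d\lambda\to0$ along a subsequence.

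For a.e. $\lambda$, Theorem 5.1 and Lemma 3.1(b) show that $R_kh$ is a response at $(D_k,\ell_\lambda)$, for all $k$ and all bounded $h\ge0$. By Lemma 3.1(a) and Proposition 3.1, for a.e. $\lambda$,
$$\text{every limit point of }(R_kh)\text{ in }L^2\text{ is at most }Rh\qquad(0\le h\in L^\infty).\tag{5.1}$$
By dominated convergence, $\int_Q\int_\Omega(R_k1-R1)^+\,dx\,d\lambda\to0$. On the other hand, $R_k1$ and $R1$ are the derivatives of the states with respect to $c$. Hence, by Lemma 2.1,
$$\int_Q\int_\Omega(R_k1-R1)\,dx\,d\lambda=\int_{\tau_1}^{\tau_2}\!\!\int_\Omega\Big[S_{D_k}(\ell_\lambda)-S_D(\ell_\lambda)\Big]_{c=c_1}^{c=c_2}dx\,d\tau\longrightarrow0.$$
Therefore $R_k1\to R1$ in $L^1(Q\times\Omega)$. Along a subsequence, $R_k1\to R1$ in $L^1(\Omega)$ for a.e. $\lambda$.

Fix such a $\lambda$ satisfying (5.1), and let $0\le h\le1$. Applying (5.1) to $h$ and to $1-h$, whose sum is $1$, gives $R_kh\to Rh$ in $L^2$. These $h$ span a dense subspace of $H^{-1}$, and the operators are uniformly bounded from $H^{-1}$ to $L^2$. So the convergence is uniform on compact subsets of $H^{-1}$, and in particular on the unit ball of $L^2$. Dominated convergence in $\lambda$ ends the proof. □

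### 5.2. Costates and Pontryagin's Principle

Let $K\subset\mathbb R$ be bounded, and let $\varphi,L$ be Borel functions on $\Omega\times\mathbb R\times K$. We assume that for every $v\in K$:

- $\varphi(\cdot,\cdot,v)$ satisfies (2.2);
- $L(\cdot,\cdot,v)$ satisfies (2.2) with the second condition replaced by $|L_y'|\le M$.

A control is a Borel map $u:\Omega\to K$, and $J(y,u)=\int_\Omega L(x,y,u)\,dx$. Given $\beta$ satisfying (2.1), put $D=(\beta,\varphi(\cdot,\cdot,u))$ and $y_{u,\lambda}=S_D(\ell_\lambda)$. We define the costate by $p_{u,\lambda}=R_{D,\lambda}^*L_y'(\cdot,y_{u,\lambda},u)$. Explicitly, with $y=y_{u,\lambda}$, it is the unique $p\in V$ such that
$$a(v,p)+\int_\Omega\varphi_y'(\cdot,y,u)\,pv\,dx+\int\!\!\int_{\{y=t\}\setminus Z}\frac{pv}{|\nabla y|}\,d\mathcal H^{n-1}d\beta(t)=\int_\Omega L_y'(\cdot,y,u)\,v\,dx\tag{5.2}$$
for all $v\in V$.

By an *$\varepsilon$-smoothing* of $\beta$ we mean an $\varepsilon$-uniform approximation $\beta_\varepsilon$ which satisfies (2.1) and is a $C^1$ function on an open interval. Those constructed in [7] qualify for small $\varepsilon$ if $M$ is large enough. Let $y^\varepsilon=y^\varepsilon_{u,\lambda}$ be the corresponding state. As in [7], the smoothed costate $p^\varepsilon=p^\varepsilon_{u,\lambda}\in H_0^1$ solves
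$$A^*p^\varepsilon+\varphi_y'(\cdot,y^\varepsilon,u)p^\varepsilon+\beta_\varepsilon'(y^\varepsilon)p^\varepsilon=L_y'(\cdot,y^\varepsilon,u).$$

**Corollary 5.1.** *Under these hypotheses, for every $\beta$ satisfying (2.1), every $\varepsilon$-smoothing and every control,*
$$\int_Q\|p^\varepsilon_{u,\lambda}-p_{u,\lambda}\|_{L^2(\Omega)}\,d\lambda\le C\big(\omega(\varepsilon)+m(\varepsilon)\big),$$
*where $C$ depends only on $\Omega,A,M,Q$.*

*Proof.* Put $D_\varepsilon=(\beta_\varepsilon,\varphi(\cdot,\cdot,u))$. Let $r=(I+\beta)^{-1}t$ and $r_\varepsilon=(I+\beta_\varepsilon)^{-1}t$. If $r>r_\varepsilon+\varepsilon$, then (1.1) gives $t-r\ge t-r_\varepsilon$, a contradiction. Similarly $r\ge r_\varepsilon-\varepsilon$. Thus $d(D,D_\varepsilon)\le\varepsilon$.

By Lemma 2.1(ii), for bounded loads the smoothed states take their values in a compact subset of $\operatorname{dom}\beta_\varepsilon$. The derivative of $S_{D_\varepsilon}$ is therefore $(A+\varphi_y'+\beta_\varepsilon'(y^\varepsilon))^{-1}$. By Theorem 5.1, $p^\varepsilon_{u,\lambda}=R_{D_\varepsilon,\lambda}^*L_y'(\cdot,y^\varepsilon,u)$ for a.e. $\lambda$.

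By [7, Theorem 3.1], $\|y^\varepsilon_{u,\lambda}-y_{u,\lambda}\|_\infty\le\varepsilon$, so the two right-hand sides $L_y'$ differ by at most $m(\varepsilon)$. Theorem 5.2 now gives the result. □

Let $\pi$ be a probability density on $Q$, and define the averaged Hamiltonian
$$\mathbf H_u(x,v)=\int_Q\big[L(x,y_{u,\lambda}(x),v)-p_{u,\lambda}(x)\,\varphi(x,y_{u,\lambda}(x),v)\big]\pi(\lambda)\,d\lambda .$$

**Corollary 5.2.** *Under the same hypotheses, let $\bar u$ minimize $\int_QJ(y_{u,\lambda},u)\,\pi(\lambda)\,d\lambda$ over all controls. Then for every $v\in K$,*
$$\mathbf H_{\bar u}(x,\bar u(x))\le\mathbf H_{\bar u}(x,v)\quad\text{for a.e. }x\in\Omega,$$
*the costates being given by (5.2).*

*Proof.* Let $D=(\beta,\phi)$, $\bar y_\lambda$ and $\bar p_\lambda$ correspond to $\bar u$. Fix a Borel set $E\subset\Omega$ and $\theta\in(0,1)$. Put
$$\psi=1_E\,[\varphi(\cdot,\cdot,v)-\varphi(\cdot,\cdot,\bar u)],\qquad\chi=1_E\,[L(\cdot,\cdot,v)-L(\cdot,\cdot,\bar u)].$$
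Choose Borel sets $E_k\subset E$ with $1_{E_k}\to\theta1_E$ weakly star. Let $u_k=v$ on $E_k$ and $u_k=\bar u$ elsewhere. The corresponding data converge in $\mathcal D$ to $(\beta,\phi+\theta\psi)$, whose state we denote by $y^\theta_\lambda$. Optimality of $\bar u$ and Lemma 2.1 give
$$\int_Q\Big[J(y_\lambda^\theta,\bar u)-J(\bar y_\lambda,\bar u)+\theta\int_\Omega\chi(\cdot,y_\lambda^\theta)\,dx\Big]\pi\,d\lambda\ge0.$$
Now $y^\theta_\lambda=S_D(\ell_\lambda-\theta\psi(\cdot,y_\lambda^\theta))$. By the Lipschitz property of $S_D$ and Theorem 5.1, the quotient $(y_\lambda^\theta-\bar y_\lambda)/\theta$ is uniformly bounded in $L^2$ and tends to $-R_{D,\lambda}\psi(\cdot,\bar y_\lambda)$ for a.e. $\lambda$. Dividing by $\theta$ and letting $\theta\searrow0$, we get
$$\int_Q\int_\Omega\big[\chi(\cdot,\bar y_\lambda)-\bar p_\lambda\,\psi(\cdot,\bar y_\lambda)\big]dx\ \pi\,d\lambda\ge0.$$
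Since $E$ is arbitrary, the result follows. □

### 5.3. Two Examples

In both examples $n=1$, $Ay=-y''$, $L=y$ and $\beta(t)=t$, and the control does not enter. The original equation is linear, so its usual costate $w$ does not depend on the load.

**Example 5.1 (constant loads do not suffice).** Let $\Omega=(-2,2)$ and $U=(-1,1)$. Put
$$w=1-\frac{\cosh((|x|-1)^+)}{\cosh1},\qquad w_0=w(0),\qquad b=(w_0^{-1}-1)1_U,\qquad\varphi=b(x)y .$$
Then $-w''+(1+b)w=1$. So $w$ is the costate, and the state for the load $c$ is $cw$. Take $\beta_\varepsilon(t)=t+\varepsilon\sin(t/\varepsilon)$. We claim that, for $\tau=0$ and every $c\ne0$,
$$\liminf_{\varepsilon\to0}\|p^\varepsilon-w\|_{L^2}>0.$$

Write $y^\varepsilon=cw+\varepsilon\eta_\varepsilon$. Then
$$-\eta_\varepsilon''+(1+b)\eta_\varepsilon+\sin(cw/\varepsilon+\eta_\varepsilon)=0,$$
so $\eta_\varepsilon$ is bounded in $W^{2,\infty}$. Suppose that $p^\varepsilon\to w$ along a sequence. We may assume that $\eta_\varepsilon\to\eta$ in $C^1(\bar\Omega)$ and that $cw_0/\varepsilon\to\theta$ modulo the period of the sine. Since $w'\ne0$ outside $\bar U$, the Riemann–Lebesgue lemma gives
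$$-\eta''+(1+b)\eta+1_U\sin(\theta+\eta)=0.$$
Passing to the limit in the equation of $p^\varepsilon$ gives $\cos(\theta+\eta)=0$ on $U$. Thus $\eta$ is constant on $U$, and by its equation this constant is $\pm w_0$. Then $\eta=\pm w_0\cosh(x-1)$ on $(1,2)$, which contradicts $\eta(2)=0$.

**Example 5.2 (pointwise convergence can fail on all of $Q$).** Let $\Omega=(-1,1)$, $\varphi=0$ and $Q=[2,3]\times[-1,1]$. Then $w=1-\cosh x/\cosh1$ and $w\le y_\lambda\le4w$. Given $\lambda\in Q$ and a small $\varepsilon$, consider the $\varepsilon$-smoothings
$$\beta_\varepsilon(t)=t+\varepsilon\tanh\big((t-\sigma)/\varepsilon^2\big),\qquad\sigma\in\mathbb R .$$
The state $y^\varepsilon$ depends continuously on $\sigma$ and stays within $\varepsilon$ of $y_\lambda$. So we can choose $\sigma$ such that $\max y^\varepsilon=\sigma$.

Below, the constants $\delta_i>0$ do not depend on $\varepsilon$ or $\lambda$. Since $(y^\varepsilon)''$ is uniformly bounded, there is an interval $I$ of length $\delta_1\varepsilon$ around a maximum point on which $|y^\varepsilon-\sigma|\le\varepsilon^2$ and $w\ge\delta_2$. On $I$ we have $\beta_\varepsilon'(y^\varepsilon)-1\ge\varepsilon^{-1}/\cosh^21$. Hence
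$$\int_\Omega(w-p^\varepsilon)\,dx=\int_\Omega(\beta_\varepsilon'(y^\varepsilon)-1)\,p^\varepsilon w\,dx\ge\delta_3\big(\delta_2-\|w-p^\varepsilon\|_\infty\big).$$
As $w-p^\varepsilon$ is bounded in $H^1_0$, we also have $\|w-p^\varepsilon\|_\infty\le C\|w-p^\varepsilon\|_{L^2}^{1/2}$. It follows that $\|w-p^\varepsilon\|_{L^2}>\delta_4$.

With this smoothing fixed, the last inequality persists on a neighborhood of $\lambda$. Finitely many such neighborhoods cover $Q$. List the corresponding smoothings for $\varepsilon=1/k$, for each large $k$ in turn. This gives a sequence of smoothings, with $\varepsilon\to0$, whose costates converge to $w$ at no point of $Q$.

## Appendix

*Proof of Lemma 2.1.* (i) By Minty's theorem, the resolvents of the graphs satisfying (2.1) are exactly the nondecreasing 1-Lipschitz functions with a zero in $[-M,M]$. By Ascoli's theorem they form a compact set.

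The functions satisfying (2.2) form a bounded closed convex subset of $L^2(\Omega\times\mathbb R,e^{-t^2}dx\,dt)$, which is therefore weakly compact. By the uniform Lipschitz bound in $t$, weak convergence in this space implies $\phi_k(\cdot,t)\to\phi(\cdot,t)$ weakly star for each $t$. It thus implies convergence in $H^{-1}$, locally uniformly in $t$. Hence $\mathcal D$ is compact.

If $D_k\to D$, then $\phi_k(\cdot,t)\to\phi(\cdot,t)$ weakly star for each $t$. The same holds for $\phi_k'(\cdot,t)$, which is within $m(\delta)$ of a difference quotient of step $\delta$. The assertion follows first for $v_k=v$ simple, and then in general by equicontinuity.

(ii) Choose $s_0\in\beta(0)$ with $|s_0|\le M$. Existence is obtained classically by Yosida approximation of $\beta-s_0$ [4, 8], and the maximum principle gives $|y|\le(\|f\|_\infty+2M)A^{-1}1$. Testing the approximate equation with powers of its monotone term, as in [7, Appendix], gives
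$$\|\xi-s_0\|_{L^q}\le\|f-\phi(\cdot,y)-s_0\|_{L^q},\qquad2\le q<\infty,$$
and we let $q\to\infty$. Interior regularity then follows from [14, Chapter 9].

Testing the difference of two equations with $y-\tilde y$ gives uniqueness and the Lipschitz bound. If $f\le\tilde f$, testing with $(y-\tilde y)^+$ gives $y\le\tilde y$. Then $\xi\le\tilde\xi$ on $\{y<\tilde y\}$ by monotonicity of $\beta$. On $\{y=\tilde y\}$ we have $Ay=A\tilde y$ a.e., so $\tilde\xi-\xi=\tilde f-f\ge0$ a.e. there.

(iii) The sequences $Ay_k$ and $\xi_k$ are bounded in $L^\infty$. Along a subsequence, $y_k$ converges in $H^1_0$ and $C^1_{\rm loc}$, and $\xi_k$ converges weakly star. By (i), the limits $y,\xi$ satisfy the differential equation in (2.3).

For rational $t$, put $r_k=(I+\beta_k)^{-1}t$, which tends to $r=(I+\beta)^{-1}t$. The inequality $(\xi_k-t+r_k)(y_k-r_k)\ge0$ passes to the limit. The points $(r,t-r)$ are dense in $\beta$, so $\xi\in\beta(y)$ a.e. by maximality. By uniqueness, the whole sequence converges. □
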